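\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{assumption}{\bf Assumption}[subsection]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\bm{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sharp Stepsizes and Convergence Rates for\\ Multi-Agent Emphatic Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves almost sure convergence, with rates, for a networked off-policy actor-critic algorithm whose critic is emphatic temporal difference learning. The traces are not truncated, the critic is not projected, the target policy changes at every step, and neighbors exchange one message per sample. The admissible stepsizes are determined by an explicit tail index $\kappa>1$. For a fixed target policy and stepsize $t^{-\alpha}$ with $1/\kappa<\alpha<1$, the critic error is at most $t^{-\min\{\alpha/2,\,\alpha-1/\kappa\}+o(1)}$. For $\alpha\le1/\kappa$, the critic is almost surely unbounded on nondegenerate problems. With an eligibility trace in the actor, the policy converges to the set of stationary points of the true team objective, whatever the approximation error of the critic. The proofs rest on a pathwise inequality that keeps the critic stable under arbitrary predictable changes of the target policy.
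\end{abstract}

\section{Introduction}\label{intro}

In distributed reinforcement learning, agents with private rewards improve a joint policy by communicating with their neighbors \cite{zhang18}. Suttle, Yang, Zhang, Wang, Ba\c{s}ar and Liu \cite{suttle} proposed an off-policy algorithm for this problem. It combines a consensus version of emphatic temporal difference learning, ETD($\lambda$) \cite{sutton16}, with the emphatically weighted actor of \cite{imani}. Their main results assert almost sure (a.s.) convergence of the critic for a fixed policy, and of the actor on a slower timescale, for square-summable stepsizes. They give no rate. They also assume that an inner consensus loop is run to convergence at every step, and they pose the removal of this assumption as a problem.

The main obstacle is already present for one agent: emphatic traces are typically unbounded and can have infinite variance. Yu \cite{yu15} proved a.s. convergence of ETD($\lambda$) for a fixed policy and stepsizes of order $1/t$, and suggested that variance restrictions might permit a wider range. Her later analysis of larger stepsizes gives weak convergence of constrained algorithms \cite{yu16}. The ODE methods of \cite{liu25,mahadevan} allow unbounded traces, on one and two timescales respectively, but they give no rates and their noise process does not depend on the iterates. Rates for emphatic methods have been obtained by truncating or restarting the trace \cite{truncated,guan}. The convergent off-policy actor-critic methods of \cite{cofpac,xu21} replace the trace by a learned weighting, whose approximation error enters the guarantee. Both \cite{cofpac} and \cite{truncated} describe the behavior of the original trace under a changing policy as unresolved.

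In this paper we analyze the original traces. We prove that the critic is stable under every predictable sequence of target policies. We prove a polynomial a.s. rate for it, both for a fixed policy and when it is coupled to the actor. For a fixed policy we determine exactly which stepsizes $t^{-\alpha}$, $0<\alpha<1$, give convergence on nondegenerate problems, and our rate exponent is exact whenever $\kappa\le2$. We then prove that the actor tracks its ODE at a polynomial rate, and that a version with averaged rewards and an actor trace converges to the exact stationary points. All of this holds with one communication round per sample. To our knowledge the results are new even for a single agent.

Our converse also shows that the stepsize hypothesis of \cite{suttle} has to be changed. The proof there infers a.s. boundedness of the traces from their ergodicity. That inference is invalid, and Section \ref{examples} gives a one-state counterexample to \cite[Theorem 6.1]{suttle} as stated.

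Two further works are close to ours. Nguyen et al.\ \cite{nguyen} establish the threshold $\alpha>1/p$ for stochastic approximation with martingale difference noise whose conditional $p$-th moment is bounded in terms of the iterate. Emphatic updates have neither property, since they are correlated and their conditional moments grow with the trace. Chen, Zhou and Chen \cite{chen21} analyze a finite inner loop for the importance sampling ratio in decentralized gradient TD, with a fixed policy and no traces. That method has a different fixed point, and our lower bound does not apply to it.

Sections \ref{model} and \ref{etd} introduce the model, ETD($\lambda$) and the tail index. Section \ref{dissipation} states the pathwise inequality, and Section \ref{algs} describes the algorithms. The assumptions and main theorems are in Section \ref{results}, followed by examples and conclusions. Proofs are in the appendix.

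\section{Model Formulation}\label{model}

There are $n$ agents, which communicate at time $t$ over a connected undirected graph $G_t$. They share a finite state space $S$. Agent $i$ has a finite action space $A^i$ and a reward function $r^i:S\times A\to\R$, where $A=\prod_iA^i$. The transition kernel is $P(s'|s,a)$, the discount factor is $\gamma\in(0,1)$, and the team reward is $\bar r=\frac1n\sum_ir^i$. We write $r^i_{t+1}=r^i(s_t,a_t)$ and $\bar r_{t+1}=\bar r(s_t,a_t)$.

Actions are drawn from a behavior policy $\mu=\prod_i\mu^i$ with stationary state distribution $d_\mu$. The target policy is $\pi_\theta=\prod_i\pi^i_{\theta^i}$, where $\theta\in\Theta=\prod_i\Theta^i$. Let $P_\theta,r_\theta,v_\theta,q_\theta$ be its transition matrix, expected team reward, state-value function and action-value function. The objective and its gradient \cite{imani,suttle} are
\begin{equation}\label{eq:pg}
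J(\theta)=\sum_sd_\mu(s)v_\theta(s),\qquad
\nabla J(\theta)=\sum_sf_\theta(s)\sum_a\nabla\pi_\theta(a|s)\,q_\theta(s,a),
\end{equation}
where $f_\theta^T=d_\mu^T(I-\gamma P_\theta)^{-1}$.

Agent $i$ approximates $v_\theta(s)$ by $\phi(s)^T\omega^i$, with $\phi(s)\in\R^k$. Let $\Phi$ be the matrix with rows $\phi(s)^T$, and put
\[
\phi_t=\phi(s_t),\qquad \Delta_t=\gamma\phi_{t+1}-\phi_t,\qquad \Sigma=\sum_sd_\mu(s)\phi(s)\phi(s)^T.
\]

\section{Emphatic Temporal Difference Learning}\label{etd}

Let $\vartheta_t\in\Theta$ be the target parameter used for sample $t$. It is \emph{predictable}, meaning that it is chosen before $a_t$ is drawn. Put $\rho_\theta(s,a)=\pi_\theta(a|s)/\mu(a|s)$ and $\rho_t=\rho_{\vartheta_t}(s_t,a_t)$. For $\lambda\in[0,1]$, the traces of \cite{sutton16} are\footnote{This is also the definition in \cite[Section 3]{suttle}, to which the proofs there refer. The algorithm listings in that paper omit the factor $\rho_{t-1}$ from $e_t$. The two forms agree when $\lambda=0$.}
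\begin{equation}\label{eq:traces}
F_t=1+\gamma\rho_{t-1}F_{t-1},\qquad M_t=\lambda+(1-\lambda)F_t,\qquad e_t=\gamma\lambda\rho_{t-1}e_{t-1}+M_t\phi_t,
\end{equation}
with $F_{-1}=0$ and $e_{-1}=0$. Define $B_t=\rho_te_t\Delta_t^T$.

By the \emph{stationary mean at $\theta$} of such a quantity we mean its expectation when $\vartheta_t\equiv\theta$, the behavior chain is stationary, and the traces start in the infinite past. With $\overline M_\theta=\operatorname{diag}(\lambda d_\mu+(1-\lambda)f_\theta)$, the stationary means of $B_t$ and $\rho_te_t\bar r_{t+1}$ are \cite{sutton16,yu15}
\[
B_\theta=-\Phi^T\overline M_\theta(I-\gamma\lambda P_\theta)^{-1}(I-\gamma P_\theta)\Phi,\qquad
b_\theta=\Phi^T\overline M_\theta(I-\gamma\lambda P_\theta)^{-1}r_\theta.
\]
The critic seeks the solution $\omega_\theta=-B_\theta^{-1}b_\theta$ of the projected Bellman equation.

The moments of the traces are governed by the nonnegative matrices
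\[
Q_{\theta,p}(s,s')=\sum_a\mu(a|s)\,\bigl(\gamma\rho_\theta(s,a)\bigr)^p\,P(s'|s,a).
\]
Define the \emph{tail index}
\begin{equation}\label{eq:kappa}
\kappa=\sup\bigl\{p\ge1:\ \text{there are }\xi\in(0,\infty)^S\text{ and }c<1\text{ with }Q_{\theta,p}\xi\le c\,\xi\text{ for all }\theta\in\Theta\bigr\},
\end{equation}
and set $1/\kappa=0$ if $\kappa=\infty$. Let $\rho_{\max}=\max_{\theta,s,a}\rho_\theta(s,a)$. Since $Q_{\theta,p}\one\le\gamma^p\rho_{\max}^{p-1}\one$, we have $\kappa=\infty$ if $\gamma\rho_{\max}\le1$, and otherwise
\begin{equation}\label{eq:kappalower}
\kappa\ge\frac{\log\rho_{\max}}{\log(\gamma\rho_{\max})}>1.
\end{equation}
This bound does not require knowledge of $P$. If $\Theta=\{\theta\}$, the matrices $Q_{\theta,p}$ are irreducible and $\kappa<\infty$, then the Perron--Frobenius theorem and continuity in $p$ show that $Q_{\theta,\kappa}$ has spectral radius one. In that case $\kappa$ is the Markov analogue of Kesten's exponent \cite{kesten} for the recursion defining $F_t$.

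\section{Pathwise Dissipation Theorem}\label{dissipation}

Earlier stability proofs for ETD($\lambda$) use the negative definiteness of $B_\theta$, a property of the stationary mean at one policy. This does not suffice when the critic drives an actor, because a large critic can move the policy quickly. We use the following sample-path property instead. Let
\[
W_t=\gamma\lambda\rho_{t-1}W_{t-1}+M_t\phi_t\phi_t^T,\quad W_{-1}=0,\qquad H_t=e_t\phi_t^T+\phi_te_t^T-W_t.
\]

\begin{theorem}\label{thm:diss}
For every sequence of states and every sequence of numbers $\rho_t\ge0$,
\begin{equation}\label{eq:diss}
B_t+B_t^T\preceq-\phi_{t+1}\phi_{t+1}^T+(H_{t+1}-H_t)-(\rho_t-1)H_t,
\end{equation}
and $\norm{H_t}\le3F_t\max_s\norm{\phi(s)}^2$.
\end{theorem}

The first term on the right of \eqref{eq:diss} does not involve the target policy. The second telescopes, and the third is a martingale difference for every predictable $\vartheta_t$. Taking stationary means gives $B_\theta+B_\theta^T\preceq-\Sigma$, which recovers the negative definiteness proved in \cite{sutton16,yu15}. The proof, given in the appendix, can be viewed as a sample-path counterpart of the convexity argument in \cite{hallak}.

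\section{Algorithms}\label{algs}

\subsection{Single-agent Algorithm}

Let $\psi_t=\nabla\log\pi_\theta(a_t|s_t)$, evaluated at $\theta=\vartheta_t$. For $\lambda^\theta,\nu\in[0,1]$, define the actor trace
\begin{equation}\label{eq:z}
z_t=\gamma\nu\rho_{t-1}z_{t-1}+(1-\lambda^\theta+\lambda^\theta F_t)\psi_t,\qquad z_{-1}=0.
\end{equation}
With $\vartheta_t=\theta_t$ and $\delta_t=r_{t+1}+\Delta_t^T\omega_t$, the updates are
\[
\omega_{t+1}=\omega_t+\beta_{\omega,t}\rho_t\delta_te_t,\qquad
\theta_{t+1}=\Gamma(\theta_t+\beta_{\theta,t}\rho_t\delta_tz_t),
\]
where $\Gamma$ is the Euclidean projection onto $\Theta$. The choice $\nu=0$ gives the actor of \cite{imani,suttle}. The use of an actor trace to remove the critic's bias goes back to \cite{kimura}, and off-policy actor traces appear in \cite{degris,maei}.

\subsection{Multi-agent Algorithm}

Agent $i$ holds an estimate $\hat\rho^i_t$ of $\rho_t$. It runs \eqref{eq:traces} and the $i$-th block of \eqref{eq:z} with this estimate, obtaining $\hat F^i_t,\hat e^i_t,\hat z^i_t$. The $i$-th block of $\psi_t$ is known locally. Given a weight matrix $C_t=[c_t(i,j)]$, the updates are
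\begin{align}
\omega^i_{t+1}&=\sum_jc_t(i,j)\Bigl[\omega^j_t+\beta_{\omega,t}\,\hat\rho^j_t\hat e^j_t\,(r^j_{t+1}+\Delta_t^T\omega^j_t)\Bigr],\label{eq:critic}\\
\theta^i_{t+1}&=\Gamma^i(\theta^i_t+\beta_{\theta,t}u^i_t),\qquad u^i_t=\hat\rho^i_t\hat z^i_t\,(\hat r^i_{t+1}+\Delta_t^T\omega^i_t),\label{eq:actor}
\end{align}
where $\Gamma^i$ projects onto $\Theta^i$. The initial values $\omega_0^i\in\R^k$ and $\theta_0\in\Theta$ are arbitrary.

Here $\hat r^i_{t+1}$ estimates a reward $\tilde r^i(s_t,a_t)$. In the \emph{local version}, which is that of \cite{suttle}, $\tilde r^i=r^i$ and no estimation is needed. In the \emph{team version}, $\tilde r^i=\bar r$, and the agents average their rewards as in \cite{chen22}. Section \ref{examples} shows that the local version need not ascend $J$.

\subsection*{Removing the Inner Loop}

The Metropolis matrix \cite{xiao} of a connected graph is symmetric, stochastic and irreducible, with positive diagonal. There are finitely many graphs on $n$ vertices, so all these matrices lie within some distance $\sigma_n\in(0,1)$ of $\one\one^T/n$ in spectral norm. Put
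\[
L_t=\lceil2\log(t+2)/\log(1/\sigma_n)\rceil.
\]
For sample $t$, each agent opens a \emph{record} containing its local log-ratio and its reward. After $L_t$ rounds of Metropolis averaging, on possibly different graphs, every record is within $O(t^{-2})$ of the network average. If agent $i$ then holds $(p,r)$, it sets $\hat\rho^i_t=e^{np}$ and, in the team version, $\hat r^i_{t+1}=r$.

These rounds can be run as a truncated inner loop, as in \cite{chen21}, with $\vartheta_t=\theta_t$. They can also be \emph{pipelined}: record $t$ is averaged once at each of the clock times $t,\dots,t+L_t-1$, and update number $t$ is performed at clock time $t+L_t$. A related use of delay appears in \cite{figura}.

In the pipelined form, $t+L_t$ is strictly increasing, so the updates occur in order and at most one occurs per clock time. Sample $t$ is collected with $\vartheta_t=\theta_{t-\ell_t}$, for a deterministic $0\le\ell_t\le L_t$. Each agent sends a single message of $k+O(\log t)$ numbers per sample. We let $C_t$ denote the matrix used in update number $t$. Algorithm \ref{alg} in the appendix summarizes the procedure.

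\section{Theoretical Results}\label{results}

We treat the critic first and then the actor. Throughout, $X_t\lesssim t^x$ means that, almost surely, $\norm{X_t}=O(t^{x+\varepsilon})$ for every $\varepsilon>0$. The implied constants may depend on the sample path.

\subsection{Assumptions}\label{assumptions}

Let $\{\F_t\}$ be a filtration for which $s_t,\vartheta_t,\theta_t,\omega^i_t$ are $\F_t$-measurable and $a_t,C_t,\hat\rho^i_t,\hat r^i_{t+1}$ are $\F_{t+1}$-measurable. Put $\F_t^+=\F_t\vee\sigma(a_t,s_{t+1})$ and $\Pi=I-\one\one^T/n$. The following assumptions hold throughout.

\begin{assumption}\label{a:chain}
Given $\F_t$, the pair $(a_t,s_{t+1})$ has law $\mu(a|s_t)P(s'|s_t,a)$. The policy $\mu$ is positive, and its state chain is irreducible and aperiodic.
\end{assumption}
\begin{assumption}\label{a:policy}
Each $\Theta^i$ is compact and convex. Each $\pi^i_{\theta^i}(a^i|s)$ is positive and has a Lipschitz gradient on $\Theta^i$. The matrix $\Phi$ has full column rank.
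\end{assumption}
\begin{assumption}\label{a:network}
Each $C_t$ is row stochastic and respects the graph on which it is used. Moreover, $E[\one^TC_t\mid\F_t^+]=\one^T$ and $\norm{E[C_t^T\Pi C_t\mid\F_t^+]}\le\sigma$ for a constant $\sigma<1$.
\end{assumption}
\begin{assumption}\label{a:steps}
The stepsizes are $\beta_{\omega,t}=c_\omega(t+1)^{-\alpha}$ and $\beta_{\theta,t}=c_\theta(t+1)^{-\alpha'}$, with $c_\omega,c_\theta>0$ and $\alpha,\alpha'\in(0,1)$.
\end{assumption}
\begin{assumption}\label{a:estimates}
For a constant $K$, we have $|\hat\rho^i_t-\rho_t|+|\hat r^i_{t+1}-\tilde r^i(s_t,a_t)|\le K(t+1)^{-2}$. When the actor is run, $\vartheta_t=\theta_{t-\ell_t}$ for deterministic delays $0\le\ell_t\le t$ with $\ell_t=O(\log t)$.
\end{assumption}

Assumption \ref{a:network} is the conditional form of the network assumption of \cite{zhang18,suttle}. It holds for Metropolis weights. Assumption \ref{a:estimates} replaces the exact-ratio assumption of \cite{suttle}, and both implementations above satisfy it. For the pipelined one, we take the network to be independent of the behavior trajectory, and let $\F_t$ be generated by $s_0,a_0,\dots,s_t$ and the network before clock time $t+L_t$. Assumption \ref{a:policy} adds convexity, positivity and a Lipschitz gradient to the conditions of \cite{suttle}. The softmax networks used there satisfy it on any compact convex set.

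\subsection{Convergence}

Define the exponents
\[
\chi_0(\alpha)=\min\Bigl\{\frac\alpha2,\ \alpha-\frac1\kappa\Bigr\},\qquad \chi=\min\{\chi_0(\alpha),\ \alpha'-\alpha\}.
\]
By \eqref{eq:kappalower}, the stepsize ranges in the convergence theorems below are never empty.

\begin{theorem}\label{thm:critic}
Let $\alpha>1/\kappa$. The following hold for every agent $i$.
\begin{enumerate}
\item[(i)] For every $\F_t$-adapted sequence $\vartheta_t\in\Theta$, we have $\sup_t\norm{\omega^i_t}<\infty$ a.s.
\item[(ii)] If $\vartheta_t\equiv\theta$, then $\norm{\omega^i_t-\omega_\theta}\lesssim t^{-\chi_0(\alpha)}$. Here $\kappa$ may be computed with $\Theta=\{\theta\}$.
\item[(iii)] If the actor \eqref{eq:actor} is run with $\alpha'>\alpha$, then $\norm{\omega^i_t-\omega_{\theta_t}}\lesssim t^{-\chi}$.
\end{enumerate}
\end{theorem}

Call a problem \emph{nondegenerate} if it has two properties. First, $\Phi w$ has positive entries for some $w\in\R^k$. Second, there is a state $s_*$ such that no $\omega$ makes
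\[
\bar r(s_*,a)+(\gamma\phi(s')-\phi(s_*))^T\omega
\]
vanish for all $(a,s')$ with $P(s'|s_*,a)>0$. The first property holds if the features include a constant. The second holds if two actions at some state have different team rewards and a common possible successor.

\begin{theorem}\label{thm:lower}
Consider a nondegenerate problem with $\Theta=\{\theta\}$ and $\kappa<\infty$. Suppose that $\hat\rho^i_t=\rho_t$ and that each $C_t$ is doubly stochastic. Then, for every $\alpha\in(0,1)$,
\[
\limsup_{t\to\infty}\ t^{\alpha-1/\kappa}\max_i\norm{\omega^i_t-\omega_\theta}=\infty\quad\text{a.s.}
\]
In particular, the critic is a.s. unbounded if $\alpha\le1/\kappa$.
\end{theorem}

In this setting, which includes single-agent ETD($\lambda$), the critic therefore converges if and only if $\alpha\kappa>1$. If $1<\alpha\kappa\le2$, then $\chi_0(\alpha)=\alpha-1/\kappa$, and the two theorems give
\[
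\limsup_{t\to\infty}\frac{\log\max_i\norm{\omega^i_t-\omega_\theta}}{\log t}=\frac1\kappa-\alpha\quad\text{a.s.}
\]

We turn to the actor. Let $h^i(\theta,\omega)$ be the stationary mean at $\theta$ of $\rho_tz^i_t(\tilde r^i(s_t,a_t)+\Delta_t^T\omega)$, and let $h(\theta)$ have blocks $h^i(\theta,\omega_\theta)$. With $N_\Theta$ the normal cone of $\Theta$, the projected ODE is
\begin{equation}\label{eq:ode}
\dot y\in h(y)-N_\Theta(y).
\end{equation}
Let $L>0$ be a Lipschitz constant of $\nabla J$. We measure stationarity by the gradient mapping
\[
\G(\theta)=2L\bigl[\Gamma(\theta+\nabla J(\theta)/(2L))-\theta\bigr],
\]
which vanishes exactly at the stationary points of $J$ on $\Theta$. Finally, put $\tau_t'=\sum_{j<t}\beta_{\theta,j}$ and
\[
\varepsilon_{\rm app}=\frac{\gamma(1-\nu)}{(1-\gamma)(1-\gamma\nu)}\cdot\max_{\theta,s}\sum_a\norm{\nabla\pi_\theta(a|s)}\cdot\max_\theta\norm{\Phi\omega_\theta-v_\theta}_\infty.
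\]

\begin{theorem}\label{thm:actor}
Let $\alpha,\alpha'>1/\kappa$. The following hold a.s.
\begin{enumerate}
\item[(i)] Let $\alpha<\alpha'$, in either version and with any $\lambda^\theta,\nu$. If $y^{(T)}$ solves \eqref{eq:ode} from $\theta_T$, then for each $H>0$,
\[
\max_{t:\ 0\le\tau'_t-\tau'_T\le H}\norm{\theta_t-y^{(T)}(\tau'_t-\tau'_T)}\lesssim T^{-\chi/2}.
\]
The limit set of $\{\theta_t\}$ is an internally chain transitive invariant set of \eqref{eq:ode}.
\item[(ii)] In the team version with $\lambda^\theta=1$, $\alpha<\alpha'$ and $\alpha+\alpha'>1$, for every $\varepsilon>0$,
\[
\frac1{\tau'_T}\sum_{t<T}\beta_{\theta,t}\norm{\G(\theta_t)}^2\le18\,\varepsilon_{\rm app}^2+O\bigl(T^{-\min\{1-\alpha',\,2\chi\}+\varepsilon}\bigr).
\]
\item[(iii)] In the team version with $\lambda^\theta=\nu=1$ and $\alpha'+\min\{\alpha,\alpha'\}>1$, the values $J(\theta_t)$ converge, $\theta_t$ converges to the set of stationary points of $J$ on $\Theta$, and
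\[
\frac1T\sum_{t<T}\norm{\G(\theta_t)}^2=o\bigl(T^{-(1-\alpha')}\bigr).
\]
\end{enumerate}
\end{theorem}

Part (i) covers the algorithm of \cite{suttle}. Parts (i) and (ii) with $n=1$ and $\nu=0$ cover the actor of \cite{imani} with an ETD($\lambda$) critic. In part (iii) the critic acts only as a baseline, so there is no approximation error and no separation of timescales is needed. Taking $\alpha=\alpha'$ just above $\max\{1/2,1/\kappa\}$ gives any exponent below $\min\{1/2,1-1/\kappa\}$.

\section{Examples}\label{examples}

Take one state, $\phi=1$, $\gamma=0.9$, $\lambda=0$, $A^i=\{0,1\}$ and $r^i=a^i$. Let $\mu^i$ be uniform and let $\pi^i(1)=0.9$. Use exact ratios and $C_t=\one\one^T/n$. The problem is nondegenerate, and
\[
Q_{\theta,p}=0.9^p\Bigl(\frac{1.8^p+0.2^p}{2}\Bigr)^n.
\]
This function is log-convex in $p$ and equals $0.9$ at $p=1$. At $p=5/3$ it is at least $1.62^{5/3}/2>1$. Hence $\kappa<5/3$ for every $n$. By Theorem \ref{thm:lower}, the square-summable stepsize $(t+1)^{-0.6}$ makes the critic a.s. unbounded, although the assumptions of \cite{suttle} hold.

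For $n=1$ we have $\kappa\approx1.33$. Expanding $\log Q_{\theta,p}$ at $p=1$ gives
\[
\kappa=1+\frac{\log(1/\gamma)}{n\,\mathrm{KL}(\pi^1\|\mu^1)}+O(n^{-2}).
\]
Thus the admissible interval for $\alpha$ and the best rate exponent in that interval both shrink like $1/n$.

For a second example, keep one state, let $n=2$, and put $r^1=a^2$ and $r^2=a^1$. Let $\pi^i_{\theta^i}(1)=\theta^i\in[0.1,0.9]$. An agent's action does not affect its own reward, so formula \eqref{eq:h} below gives $h\equiv0$ in the local version. However, $J(\theta)=(\theta^1+\theta^2)/(2(1-\gamma))$. This is why parts (ii) and (iii) of Theorem \ref{thm:actor} use the team version.

\section{Conclusions}

We have proved a.s. convergence rates for multi-agent emphatic actor-critic with untruncated traces and one exchange per sample, and found the exact polynomial stepsize threshold for policy evaluation. The rates are asymptotic and have random constants, so they are not finite-sample bounds. We have shown the exponent to be exact only for a fixed policy with $\alpha\kappa\le2$, and we do not claim that the coupled rates are optimal. Finite-sample bounds, matching lower bounds for the actor, and messages of constant length remain to be studied.

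\appendix
\section{Appendix}

The letter $K$ denotes deterministic constants that may change from line to line. Bounds written with $O(\cdot)$, $o(\cdot)$ or $\lesssim$ hold a.s., with constants that may depend on the path. Intervals are intervals of integers.

\subsection{Proof of Theorem \ref{thm:diss}}

From \eqref{eq:traces} we obtain
\[
M_{t+1}=1+(1-\lambda)\gamma\rho_tF_t,\qquad F_{t+1}=\gamma\lambda\rho_tF_t+M_{t+1}.
\]
Thus $F_t$, $e_t$ and $W_t$ obey the same recursion with inputs $1$, $\phi_t$ and $\phi_t\phi_t^T$. Hence there are weights $a_{l,t}\ge0$ with
\begin{equation}\label{eq:weights}
(F_t,\ e_t,\ W_t)=\sum_{l\le t}a_{l,t}\,(1,\ \phi_l,\ \phi_l\phi_l^T).
\end{equation}
The bound on $H_t$ follows.

Fix $x\in\R^k$, and put $v=\phi_t^Tx$, $v'=\phi_{t+1}^Tx$, $y=e_t^Tx$ and $w=x^TW_tx\ge0$. Then $x^TH_tx=2yv-w$, $x^TB_tx=\rho_ty(\gamma v'-v)$, and
\[
x^TH_{t+1}x=\gamma\lambda\rho_t(2yv'-w)+M_{t+1}v'^2.
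\]
Substituting the formula for $M_{t+1}$ gives
\[
x^T(H_{t+1}-\rho_tH_t)x-v'^2-2x^TB_tx
=\rho_t\bigl[(1-\lambda)\gamma(F_tv'^2-2yv'+w)+(1-\gamma)w\bigr].
\]
By \eqref{eq:weights}, $F_tv'^2-2yv'+w=\sum_la_{l,t}(v'-\phi_l^Tx)^2\ge0$. This proves \eqref{eq:diss}.\hfill$\square$

\subsection{Averaging the Trace Iterates}

We truncate the traces in the analysis only, a device taken from \cite{yu15}. Put $m_t=\lceil\log^2(t+2)\rceil$, $t^\circ=t-2m_t$ and $\bar\kappa=\min\{\kappa,2\}$. For $c\in(0,1)$, the sequence $c^{m_t}$ decays faster than every power of $t$. We ignore finitely many initial times, so that $3m_t\le t$ and $\max_{j\le t}\ell_j\le m_t$. Define
\[
R_{j,t}=\prod_{l=j}^{t-1}\gamma\rho_l,\qquad Y_t=\sum_{j=0}^t(t-j+1)R_{j,t}\ge1,\qquad \overline Y_t=\sum_{j=t-3m_t}^tY_j.
\]
Let $Y_t'$ be the part of $Y_t$ with $j\ge t-m_t$. Unrolling the traces gives $F_t=\sum_{j\le t}R_{j,t}$ and
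\begin{equation}\label{eq:expand}
\begin{aligned}
e_t&=\sum_{j=0}^tR_{j,t}\Bigl[\lambda^{t-j+1}\phi_j+(1-\lambda)\sum_{l=j}^t\lambda^{t-l}\phi_l\Bigr],\\
z_t&=\sum_{j=0}^tR_{j,t}\Bigl[(1-\lambda^\theta)\nu^{t-j}\psi_j+\lambda^\theta\sum_{l=j}^t\nu^{t-l}\psi_l\Bigr].
\end{aligned}
\end{equation}
Hence $F_t,e_t,z_t,B_t,H_t$ all have norm at most $KY_t$. We collect the estimation errors in
\[
\eta_t=(t+1)^{-2}Y_t+\max_i\bigl(\norm{\hat\rho^i_t\hat e^i_t-\rho_te_t}+\norm{\hat\rho^i_t\hat z^i_t-\rho_tz^i_t}\bigr).
\]

\begin{lemma}\label{lem:moments}
For every adapted sequence $\vartheta_t\in\Theta$ and every $1\le p<\kappa$:
\begin{enumerate}
\item[(a)] $E[Y_t^p]\le K$, $E[(Y_t')^p\mid\F_{t-m_t}]\le K$ and $\sum_tE[Y_t-Y_t']\le K$, with $K$ independent of $\{\vartheta_t\}$;
\item[(b)] $Y_t\le\overline Y_t\lesssim t^{1/\kappa}$ and $\sum_{t\le T}Y_t^2\lesssim T^{2/\bar\kappa}$;
\item[(c)] $\sum_t\eta_t<\infty$ a.s.
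\end{enumerate}
\end{lemma}
\begin{proof}
Choose $p'>p$, $\xi$ and $c$ as in \eqref{eq:kappa}. Successive conditioning gives $E[R_{j,t}^{p'}\xi(s_t)\mid\F_j]\le c^{t-j}\xi(s_j)$. By Jensen's inequality, $E[R_{j,t}^p\mid\F_j]^{1/p}\le Kc^{(t-j)/p'}$. Minkowski's inequality gives (a).

By (a), $\sum_tt^{-1-\varepsilon}Y_t^p$ has finite mean, so $\sum_{t\le T}Y_t^p\lesssim T$. Letting $p\uparrow\kappa$ gives the first claim of (b). For the second, use $(\sum Y_t^2)^{p/2}\le\sum Y_t^p$ for $p\le2$, and let $p\uparrow\bar\kappa$.

For (c), let $X$ be one of $F,e,z^i$, and let $\hat X$ be agent $i$'s version. Since $E[\rho_t\mid\F_t]=1$, Assumption \ref{a:estimates} gives
\[
E\norm{\hat X_{t+1}-X_{t+1}}\le\gamma(1+Kt^{-2})E\norm{\hat X_t-X_t}+Kt^{-2}E[Y_t]+\epsilon_t.
\]
Here $\epsilon_t=0$ for $X=F$, and $\epsilon_t=KE|\hat F^i_{t+1}-F_{t+1}|$ otherwise. Applying this first to $F$ and then to $e$ and $z^i$ bounds all three expected errors by $Kt^{-2}$. Thus $E[\eta_t]\le Kt^{-2}$.
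\end{proof}

Let $\Z$ be the class of random sequences $X_t$ such that a.s., for every $\varepsilon>0$,
\[
\Bigl\|\sum_{t\in I}X_t\Bigr\|=O\bigl(T^\varepsilon(|I|^{1/2}+T^{1/\kappa})\bigr)\quad\text{uniformly over intervals }I\subset[T,2T].
\]
This class is closed under linear combinations. It contains every a.s. absolutely summable sequence. It also contains $X_{t+1}-X_t$ whenever $X_t\lesssim t^{1/\kappa}$.

\begin{lemma}\label{lem:conc}
Let $X_t$ be $\F_{t+m_t}$-measurable. Suppose either that $E[\norm{X_t}^p\mid\F_{t^\circ}]\le K_p$ for each $p\in[1,\kappa)$, or that $\norm{X_t}\le KY_t$. Then $X_t-E[X_t\mid\F_{t^\circ}]\in\Z$.
\end{lemma}
\begin{proof}
We may take $X_t$ scalar. In the second case, $X_tY_t'/Y_t$ satisfies the first hypothesis, and its difference from $X_t$ is summable in $L^1$, by Lemma \ref{lem:moments}(a). So it suffices to treat the first case.

Fix $p\in(1,\kappa)$ and $\varepsilon>0$. Let $T$ be a power of two and $U=T^{1/p+\varepsilon}$. For $t\in[T,4T]$, put $\tilde X_t=X_t\mathbb I\{|X_t|\le U\}$. The probability that $\tilde X_t\ne X_t$ for some such $t$ is at most $KTU^{-p}=KT^{-p\varepsilon}$. Also,
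\[
\sum_{t=T}^{4T}\bigl|E[X_t-\tilde X_t\mid\F_{t^\circ}]\bigr|\le KTU^{1-p}\le KU.
\]

Split an interval $I\subset[T,4T]$ into residue classes modulo $m=3m_{4T}$. If $t$ and $t+m$ lie in $I$, then $(t+m)^\circ\ge t+m_t$. So along each class the variables $\tilde X_t-E[\tilde X_t\mid\F_{t^\circ}]$ are martingale differences, bounded by $2U$. Each conditional variance is at most $K$ if $p\ge2$, and at most $KU^{2-p}$ if $p<2$. In both cases the variances sum to at most $K(|I|+U^2)$.

By Theorem \ref{thm:freedman}, the sum over one class exceeds $T^\varepsilon(|I|^{1/2}+U)$ in absolute value with probability at most $2e^{-T^\varepsilon/K}$. There are at most $16T^2m$ pairs of an interval and a class. All the failure probabilities are therefore summable over powers of two. By the Borel--Cantelli lemma,
\[
\sum_{t\in I}\bigl(X_t-E[X_t\mid\F_{t^\circ}]\bigr)=O\bigl(mT^\varepsilon(|I|^{1/2}+U)\bigr)
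\]
uniformly over $I\subset[T,4T]$. Every $[T',2T']$ lies in one such $[T,4T]$. Now let $p\uparrow\kappa$ and $\varepsilon\downarrow0$ along a sequence.
\end{proof}

Call $I=[T,T')$ a \emph{critic window} if $\sum_{t\in I}\beta_{\omega,t}$ is at most a constant fixed in advance. Then $|I|=O(T^\alpha)$, and $I\subset[T,2T]$ for large $T$. Suppose that $\alpha>1/\kappa$. Uniformly over critic windows,
\begin{equation}\label{eq:window}
\sum_{t\in I}\beta_{\omega,t}X_t\lesssim T^{-\chi_0(\alpha)}\quad(X\in\Z),\qquad
\sum_{t\in I}\beta_{\omega,t}Y_t\le K\sum_{t\in I}\beta_{\omega,t}+o(1).
\end{equation}
The first bound follows by summation by parts. The second follows from the first, because Lemmas \ref{lem:moments}(a) and \ref{lem:conc} give $Y_t\le K+X_t$ for some $X\in\Z$. \emph{Actor windows} are defined using $\beta_{\theta,t}$. They satisfy \eqref{eq:window} with $\beta_{\theta,t}$ and $\alpha'$ in place of $\beta_{\omega,t}$ and $\alpha$, provided $\alpha'>1/\kappa$.

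For a sequence $g$, let $\osc_t(g)=\max_{t^\circ\le j,l\le t}\norm{g_j-g_l}$. The next lemma compares the changing policy with a frozen one.

\begin{lemma}\label{lem:freeze}
Let $\Xi_t$ be a coordinate of $\rho_te_t$ or $\rho_tz_t$, multiplied by a fixed function of $(s_t,a_t,s_{t+1})$. Its stationary mean $\bar\Xi(\theta)$ is Lipschitz on $\Theta$. Suppose that $\vartheta_t=\theta_{t-\ell_t}$ and $m_t\osc_t(\theta)\to0$ a.s. Then, for every adapted and a.s. bounded scalar sequence $g_t$,
\[
g_t\bigl(\Xi_t-\bar\Xi(\theta_t)\bigr)=Z_t+O\bigl(m_tY_t(\osc_t(\theta)+\osc_t(g))\bigr)\quad\text{for some }Z\in\Z.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:expand} and a change of measure, $\bar\Xi(\theta)=\sum_{l\ge0}\gamma^l\bar\Xi_l(\theta)$, where $\bar\Xi_l(\theta)$ is an expectation over $l+1$ transitions under $\pi_\theta$, started from $d_\mu$. The integrand is bounded by $K(l+1)$ and is $K(l+1)$-Lipschitz in $\theta$. The law of these transitions is $K(l+1)$-Lipschitz in total variation. Hence $\bar\Xi_l$ is $K(l+1)^2$-Lipschitz, and $\bar\Xi$ is Lipschitz.

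Obtain $\Xi_t[\theta]$ from $\Xi_t$ by keeping only $j\ge t-m_t$ in \eqref{eq:expand} and replacing every $\vartheta_l$ by $\theta$. It depends only on $\theta$ and the trajectory from time $t-m_t$ to $t+1$. By Lemma \ref{lem:moments}(a), its conditional $p$-th moments given $\F_{t-m_t}$ are bounded uniformly in $\theta$, for each $p<\kappa$. The behavior chain mixes geometrically between $t^\circ$ and $t-m_t$, and the omitted terms of the stationary series total at most $K\sum_{l>m_t}(l+1)\gamma^l$. So, for some $c<1$,
\[
\bigl|E\bigl[\Xi_t[\theta_{t^\circ}]\mid\F_{t^\circ}\bigr]-\bar\Xi(\theta_{t^\circ})\bigr|\le Kc^{m_t}.
\]
Apply Lemma \ref{lem:conc} to $g_{t^\circ}\mathbb I\{|g_{t^\circ}|\le N\}\,\Xi_t[\theta_{t^\circ}]$ for each integer $N$. Since $g$ is a.s. bounded, we obtain
\[
g_{t^\circ}\bigl(\Xi_t[\theta_{t^\circ}]-\bar\Xi(\theta_{t^\circ})\bigr)\in\Z.
\]

For $t-m_t\le l\le t$, we have $\norm{\vartheta_l-\theta_{t^\circ}}\le\osc_t(\theta)$. Both $\log\rho_\theta$ and $\nabla\log\pi_\theta$ are Lipschitz. Freezing therefore multiplies each retained product $\rho_tR_{j,t}$ by $\exp(O(m_t\osc_t(\theta)))$, and changes its bracket in \eqref{eq:expand} by at most $K(t-j+1)\osc_t(\theta)$. Thus
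\[
\Xi_t-\Xi_t[\theta_{t^\circ}]=O(Y_t-Y_t')+O(m_tY_t\osc_t(\theta)),
\]
and the first term is summable. Finally, replacing $g_{t^\circ}$ by $g_t$ costs $O(Y_t\osc_t(g))$, and replacing $\bar\Xi(\theta_{t^\circ})$ by $\bar\Xi(\theta_t)$ costs $O(\osc_t(\theta))$.
\end{proof}

In particular, $B_\theta$ and $b_\theta$ are Lipschitz. Since $B_\theta+B_\theta^T\preceq-\Sigma\prec0$, the inverses $B_\theta^{-1}$ are uniformly bounded. Hence $\omega_\theta$ and $h(\theta)$ are Lipschitz too.

\subsection{Proof of Theorem \ref{thm:critic}}

Write $\beta_t=\beta_{\omega,t}$ and $\tau_t=\sum_{j<t}\beta_j$. For $u\ge t$, put
\[
\Psi_{t,u}=(I+\beta_{u-1}B_{u-1})\cdots(I+\beta_tB_t),\qquad C_{t,u}=C_{u-1}\cdots C_t.
\]
We first show that $\Psi_{t,u}$ contracts, and then reduce the network to a single recursion. Both lemmas allow an arbitrary adapted sequence $\vartheta_t$.

\begin{lemma}\label{lem:product}
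There is $c>0$ such that $\norm{\Psi_{t,u}}=O(e^{-c(\tau_u-\tau_t)})$, uniformly over $u\ge t\ge0$.
\end{lemma}
\begin{proof}
The sequence $H_{t+1}-H_t$ is in $\Z$ by Lemma \ref{lem:moments}(b). So is $(\rho_t-1)H_t$, by Lemma \ref{lem:conc}, because $H_t$ is $\F_t$-measurable and $E[\rho_t\mid\F_t]=1$. So is $\phi_{t+1}\phi_{t+1}^T-\Sigma$, by the same lemma and geometric mixing. Theorem \ref{thm:diss} now gives
\[
B_t+B_t^T\preceq-\Sigma+Z_t,\qquad Z\in\Z.
\]

Let $\sigma_0>0$ be the least eigenvalue of $\Sigma$, and fix $\delta>0$. Given $T$, let $T'$ be the first index with $\tau_{T'}-\tau_T\ge\delta$, and put $X=\sum_{t=T}^{T'-1}\beta_tB_t$. By \eqref{eq:window}, for large $T$,
\[
X+X^T\preceq-(\sigma_0\delta-o(1))I,\qquad\sum_{t=T}^{T'-1}\beta_t\norm{B_t}\le K\delta,
\]
with $K$ independent of $\delta$. Expanding the product yields
\[
\norm{\Psi_{T,T'}}\le\norm{I+X}+e^{K\delta}-1-K\delta,\qquad
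\norm{I+X}^2\le1-\sigma_0\delta+K^2\delta^2+o(1).
\]
For a sufficiently small fixed $\delta$, it follows that $\norm{\Psi_{T,T'}}\le1-\sigma_0\delta/4$ for all large $T$. An incomplete block has norm at most $e^{K\delta}$, and the finitely many initial factors contribute a finite constant. Multiplying the block estimates proves the lemma.
\end{proof}

The next lemma constructs an absolute probability sequence for the weights, a standard tool for random consensus \cite{touri}. Let $\bm r_{t+1}=(r^1_{t+1},\dots,r^n_{t+1})^T$.

\begin{lemma}\label{lem:network}
We have $\norm{\Pi C_{t-m_t,t}}=O(t^{-3})$. There are random probability vectors $\varpi_t$ such that $\varpi_t^T=\varpi_{t+1}^TC_t$ and $\rho_te_t(\varpi_t^T\bm r_{t+1}-\bar r_{t+1})\in\Z$.
\end{lemma}
\begin{proof}
Since $\Pi C_t=\Pi C_t\Pi$, Assumption \ref{a:network} gives $E\norm{\Pi C_{t,u}}_F^2\le n\sigma^{u-t}$, where $\norm{\cdot}_F$ is the Frobenius norm. By the Borel--Cantelli lemma, $\Pi C_{t,u}\to0$ as $u\to\infty$, and both $\Pi C_{t-m_t,t}$ and $\Pi C_{t,t+m_t}$ are $O(t^{-3})$.

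The convex hulls of the rows of $C_{t,u}$ decrease with $u$, and their diameters tend to zero. So $C_{t,u}\to\one\varpi_t^T$ for a probability vector $\varpi_t$ lying in every hull. The identity $C_{t,u}=C_{t+1,u}C_t$ gives $\varpi_t^T=\varpi_{t+1}^TC_t$.

Put $\varpi_t'=C_{t,t+m_t}^T\one/n$. This vector is $\F_{t+m_t}$-measurable, and successive conditioning gives $E[\varpi_t'\mid\F_t^+]=\one/n$. Lemma \ref{lem:conc} proves the last claim with $\varpi_t'$ in place of $\varpi_t$. The replacement error is $O(Y_t\norm{\Pi C_{t,t+m_t}})=O(t^{-2})$, which is summable.
\end{proof}

\begin{proof}[Proof of part (i)]
Put $x_t=\sum_i\varpi^i_t\omega^i_t$ and $N_t=1+\max_{j\le t}\max_i\norm{\omega^i_j}$. The vector $x_t$ need not be adapted, and we use it only in pathwise estimates. Multiplying \eqref{eq:critic} by $\varpi^i_{t+1}$ and summing over $i$ gives
\begin{equation}\label{eq:x}
x_{t+1}=(I+\beta_tB_t)x_t+\beta_t\rho_te_t\,\varpi_t^T\bm r_{t+1}+\beta_tE_t,\qquad\norm{E_t}\le K\eta_tN_t.
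\end{equation}
Each local increment in \eqref{eq:critic} is $O(\beta_tY_tN_t)$, since $\eta_t$ is bounded and $Y_t\ge1$. Unroll \eqref{eq:critic} from time $t-m_t$. By Lemma \ref{lem:network}, the starting values contribute $O(t^{-3}N_t)$ to the disagreement between agents. Therefore
\begin{equation}\label{eq:disagree}
\max_i\norm{\omega^i_t-x_t}=O\Bigl(N_t\,t^{-\alpha}\sum_{j=t-m_t}^tY_j\Bigr)=o(N_t),
\end{equation}
where the last step uses $\alpha>1/\kappa$. By \eqref{eq:x} and Lemma \ref{lem:product},
\[
\norm{x_u}=O\Bigl(1+\sum_{t<u}e^{-c(\tau_u-\tau_{t+1})}\beta_tY_t+N_u\sum_{t<u}e^{-c(\tau_u-\tau_{t+1})}\beta_t\eta_t\Bigr).
\]
The first sum is bounded, as one sees by splitting it into windows of stepsize mass about one and applying \eqref{eq:window}. The second tends to zero by dominated convergence. Together with \eqref{eq:disagree}, this gives $\max_i\norm{\omega^i_u}\le O(1)+N_u/2$ for all $u$. As $N_u$ is nondecreasing, $N_u\le O(1)+N_u/2$. Hence $N_u$ is bounded.
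\end{proof}

Suppose now that the actor is run with $\alpha'>1/\kappa$. Part (i) gives $u_t=O(Y_t)$. By \eqref{eq:actor}, \eqref{eq:x} and \eqref{eq:disagree},
\begin{equation}\label{eq:osc}
\norm{\theta_{t+1}-\theta_t}=O(\beta_{\theta,t}Y_t),\qquad\osc_t(\theta)=O(t^{-\alpha'}\overline Y_t),\qquad\osc_t(\omega^i)=O(t^{-\alpha}\overline Y_t).
\end{equation}
In particular $m_t\osc_t(\theta)\to0$, so Lemma \ref{lem:freeze} applies.

\begin{proof}[Proof of parts (ii) and (iii)]
In part (ii), set $\theta_t\equiv\theta$. The error $y_t=x_t-\omega_{\theta_t}$ satisfies $y_{t+1}=(I+\beta_tB_t)y_t+\zeta_t$, where
\[
\zeta_t=\beta_t\bigl[B_t\omega_{\theta_t}+\rho_te_t\bar r_{t+1}\bigr]+\beta_t\bigl[\rho_te_t(\varpi_t^T\bm r_{t+1}-\bar r_{t+1})+E_t\bigr]-(\omega_{\theta_{t+1}}-\omega_{\theta_t}).
\]
The second bracket is in $\Z$, by Lemmas \ref{lem:network} and \ref{lem:moments}(c). For the first, apply Lemma \ref{lem:freeze} with $g_t$ equal to $1$ or to a coordinate of $\omega_{\theta_t}$. Since $B_\theta\omega_\theta+b_\theta=0$, the first bracket is a member of $\Z$ plus $O(m_tY_t\osc_t(\theta))$.

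In part (iii), \eqref{eq:window} and \eqref{eq:osc} now give, uniformly over critic windows starting at $T$,
\[
\sum_{t\in I}\zeta_t\lesssim T^{-\min\{\chi_0(\alpha),\ \alpha'-1/\kappa,\ \alpha'-\alpha\}}=T^{-\chi}.
\]
The three exponents come from the terms in $\Z$, the freezing error and the motion of $\omega_{\theta_t}$. In part (ii) the last two are absent, and we read $\chi$ as $\chi_0(\alpha)$ below.

On a critic window $[T,u)$, the map $t\mapsto\Psi_{t,u}$ is bounded. It also has bounded total variation, because $\Psi_{t,u}-\Psi_{t+1,u}=\beta_t\Psi_{t+1,u}B_t$. Summation by parts gives
\[
\sum_{t=T}^{u-1}\Psi_{t+1,u}\zeta_t\lesssim T^{-\chi}.
\]
Let $T_0=1$, and let $T_{j+1}$ be the first index with $\tau_{T_{j+1}}-\tau_{T_j}\ge1$. Then $T_{j+1}/T_j\to1$, since $\alpha<1$. For $T_j\le u<T_{j+1}$, Lemma \ref{lem:product} gives
\[
\norm{y_u}=O\Bigl(e^{-cj}+\sum_{l\le j}e^{-c(j-l)}T_l^{-\chi+\varepsilon}\Bigr)=O(u^{-\chi+\varepsilon}).
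\]
Finally, \eqref{eq:disagree} gives $\omega^i_u-x_u\lesssim u^{-(\alpha-1/\kappa)}$, and $\alpha-1/\kappa\ge\chi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Under the hypotheses, the average $x_t=\frac1n\sum_i\omega^i_t$ is adapted and satisfies
\[
x_{t+1}-x_t=\beta_{\omega,t}\rho_te_t(\bar r_{t+1}+\Delta_t^Tx_t).
\]
It suffices to prove that $\limsup_tt^{\alpha-1/\kappa}\norm{x_{t+1}-x_t}=\infty$ a.s. We show that the trace is large often enough, and that a large trace causes a large increment with probability bounded below.

The irreducible matrix $Q_{\theta,\kappa}$ has spectral radius one, so $Q_{\theta,\kappa}\xi=\xi$ for some $\xi>0$. Hence $R_{T,t}^\kappa\xi(s_t)$, $t\ge T$, is a martingale. Fix $N\ge2$, and put
\[
U=NT^{1/\kappa},\qquad m(T)=\lceil2\log T/\log(1/\gamma)\rceil,\qquad\varsigma=\inf\{t\ge T:R_{T,t}\ge U\}.
\]
At time $\varsigma$ the product is at most $\rho_{\max}U$. Before $\varsigma$ we have $R_{T,t}^\kappa\le U^{\kappa-1}R_{T,t}$, and $E[R_{T,t}\mid\F_T]=\gamma^{t-T}$. Optional stopping at $\min\{\varsigma,T+m(T)\}$ therefore gives
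\[
\frac{\min\xi}{\max\xi}\le(\rho_{\max}U)^\kappa\,\Pr(\varsigma\le T+m(T)\mid\F_T)+U^{\kappa-1}\gamma^{m(T)}.
\]
The last term is at most $N^{\kappa-1}/T$. So, for some $c_N>0$ and all large $T$,
\begin{equation}\label{eq:excursion}
\Pr(\varsigma\le T+m(T)\mid\F_T)\ge c_N/T.
\end{equation}

As $\omega$ varies, the vector of TD errors on the possible transitions out of $s_*$ ranges over an affine subspace that does not contain zero. Hence there is $\delta_0>0$ such that, for every $\omega$, one of these errors is at least $\delta_0$ in absolute value. By irreducibility, the following event has probability bounded below, conditionally on $\F_\varsigma$: the chain visits $s_*$ at a time $t\in[\varsigma,\varsigma+|S|-1]$, and then makes a transition with $|\bar r_{t+1}+\Delta_t^Tx_t|\ge\delta_0$.

Let $\rho_{\min}=\min_{s,a}\rho_\theta(s,a)\in(0,1]$. On this event, $F_t\ge R_{T,t}\ge(\gamma\rho_{\min})^{|S|}U$. With $w$ from the definition of nondegeneracy, \eqref{eq:weights} gives $w^Te_t\ge F_t\min_s\phi(s)^Tw$. If also $\varsigma\le T+m(T)$ and $T$ is large, it follows that
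\begin{equation}\label{eq:jump}
t^{\alpha-1/\kappa}\norm{x_{t+1}-x_t}\ge c_0N,
\end{equation}
where $c_0>0$ does not depend on $N$ or $T$.

Start such trials at the deterministic times $T_{j+1}=T_j+m(T_j)+|S|+1$. Each trial ends before the next begins. By \eqref{eq:excursion}, trial $j$ produces \eqref{eq:jump} with conditional probability at least $c_N'/T_j$, for some $c_N'>0$. Since $T_j=O(j\log j)$, these probabilities have an infinite sum. By Theorem \ref{thm:levy}, \eqref{eq:jump} holds infinitely often a.s. Letting $N$ run through the integers completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:actor}}

Now write $\beta_t=\beta_{\theta,t}$ and $\alpha_0=\min\{\alpha,\alpha'\}$. Let $h_t$ be the vector with blocks $h^i(\theta_t,\omega^i_t)$. The critics are bounded, so
\[
u^i_t=\rho_tz^i_t\bigl(\tilde r^i(s_t,a_t)+\Delta_t^T\omega^i_t\bigr)+O(\eta_t).
\]
Let $g:\Theta\to\R$ be Lipschitz. Apply Lemma \ref{lem:freeze} with multiplier $g(\theta_t)$, and with $g(\theta_t)$ times each coordinate of $\omega^i_t$. Using \eqref{eq:osc}, we obtain
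\begin{equation}\label{eq:actornoise}
g(\theta_t)(u_t-h_t)=Z_t+O(m_tt^{-\alpha_0}Y_t\overline Y_t),\qquad Z\in\Z.
\end{equation}

\begin{proof}[Proof of part (i)]
Theorem \ref{thm:critic}(iii) gives $h_t-h(\theta_t)\lesssim t^{-\chi}$. Note that $\chi_0(\alpha')$, $\alpha-1/\kappa$ and $\alpha'-1/\kappa$ are all at least $\chi$. By \eqref{eq:actornoise}, \eqref{eq:window} and Lemma \ref{lem:moments}(b), uniformly over actor windows starting at $T$,
\begin{equation}\label{eq:actorwindow}
\sum_{t\in I}\beta_t(u_t-h(\theta_t))\lesssim T^{-\chi},\qquad\sum_{t\in I}\beta_t^2(1+\norm{u_t}^2)\lesssim T^{-\chi}.
\end{equation}

Put $y_t=y^{(T)}(\tau_t'-\tau_T')$ and $d_t=\theta_t-y_t$. By Theorem \ref{thm:ode}, solutions of \eqref{eq:ode} have bounded speed. By the definition of the normal cone, they satisfy $\frac{d}{d\tau}\norm{y-w}^2\le2(y-w)^Th(y)$ for every $w\in\Theta$. Integrating over one step with $w=\theta_{t+1}$ gives
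\[
\norm{d_{t+1}}^2\le\norm{y_t-\theta_{t+1}}^2+2\beta_t(y_t-\theta_{t+1})^Th(y_t)+K\beta_t^2.
\]
The projection is nonexpansive, so $\norm{\theta_{t+1}-y_t}\le\norm{d_t+\beta_tu_t}$ and $\norm{\theta_{t+1}-\theta_t}\le\beta_t\norm{u_t}$. As $h$ is Lipschitz,
\[
\norm{d_{t+1}}^2-\norm{d_t}^2\le K\beta_t\norm{d_t}^2+2\beta_td_t^T(u_t-h(\theta_t))+K\beta_t^2(1+\norm{u_t}^2).
\]
On an actor window, $d_t$ is bounded and has bounded total variation, by \eqref{eq:osc} and \eqref{eq:window}. Summation by parts and \eqref{eq:actorwindow} show that the partial sums of the last two terms are $\lesssim T^{-\chi}$. Since $d_T=0$, the discrete Gronwall inequality gives $\max_t\norm{d_t}^2\lesssim T^{-\chi}$.

Finally, $\norm{\theta_{t+1}-\theta_t}\to0$ by \eqref{eq:osc}. The linear interpolation of $\theta_t$ at the times $\tau_t'$ therefore satisfies the hypothesis of Theorem \ref{thm:limit}, which gives the claim about the limit set.
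\end{proof}

\begin{proof}[Proof of parts (ii) and (iii)]
We first compute the bias. Put $\delta^i_l(\omega)=\tilde r^i(s_l,a_l)+\Delta_l^T\omega$. The stationary mean of $F_t\mathbb I\{s_t=s\}$ is $f_\theta(s)$. Unrolling \eqref{eq:z} and changing measure gives
\begin{equation}\label{eq:h}
h^i(\theta,\omega)=\sum_s\bigl[(1-\lambda^\theta)d_\mu(s)+\lambda^\theta f_\theta(s)\bigr]\sum_a\nabla_{\theta^i}\pi_\theta(a|s)\sum_{l\ge0}(\gamma\nu)^lE^\theta_{s,a}[\delta^i_l(\omega)],
\end{equation}
where $E^\theta_{s,a}$ denotes expectation under $\pi_\theta$ given $s_0=s$ and $a_0=a$. In the team version, put $\epsilon=\Phi\omega-v_\theta$. By the Bellman equation and telescoping, the innermost sum equals
\[
q_\theta(s,a)-\phi(s)^T\omega+\gamma(1-\nu)\sum_{l\ge0}(\gamma\nu)^lE^\theta_{s,a}[\epsilon(s_{l+1})].
\]
The term $\phi(s)^T\omega$ contributes nothing to \eqref{eq:h}, because $\sum_a\nabla\pi_\theta(a|s)=0$. Also $\sum_sf_\theta(s)=1/(1-\gamma)$. Comparing with \eqref{eq:pg}, the bias $\Lambda_t=\norm{h_t-\nabla J(\theta_t)}$ satisfies
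\begin{equation}\label{eq:bias}
\Lambda_t\le\varepsilon_{\rm app}+K\max_i\norm{\omega^i_t-\omega_{\theta_t}}\ \text{ in part (ii)},\qquad\Lambda_t=0\ \text{ in part (iii)}.
\end{equation}

To handle the projection we use the Moreau envelope, following \cite{davis}. Let
\[
V(\theta)=\max_{y\in\Theta}\bigl[J(y)-L\norm{y-\theta}^2\bigr].
\]
The maximand is strongly concave. Let $y(\theta)$ be its maximizer, and put $D(\theta)=y(\theta)-\theta$. The optimality condition is $y(\theta)=\Gamma(\theta+\nabla J(y(\theta))/(2L))$. It implies that $y(\cdot)$ is $2$-Lipschitz, that $\norm{\G/(2L)-D}\le\norm D/2$, and that $\nabla J(y(\theta))^TD\ge2L\norm D^2$. Hence $D$ is Lipschitz, and
\begin{equation}\label{eq:moreau}
\norm{\G(\theta)}\le3L\norm{D(\theta)},\qquad\nabla J(\theta)^TD(\theta)\ge L\norm{D(\theta)}^2.
\end{equation}
Write $D_t=D(\theta_t)$, and use $y(\theta_t)$ as a candidate in the definition of $V(\theta_{t+1})$. Nonexpansiveness of $\Gamma$ and \eqref{eq:moreau} give
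\begin{equation}\label{eq:ascent}
V(\theta_{t+1})-V(\theta_t)\ge2L\beta_tD_t^Tu_t-L\beta_t^2\norm{u_t}^2\ge\beta_t\bigl(L^2\norm{D_t}^2-\Lambda_t^2\bigr)+\zeta_t,
\end{equation}
where $\zeta_t=2L\beta_tD_t^T(u_t-h_t)-L\beta_t^2\norm{u_t}^2$.

We claim that $\sum_t\zeta_t$ converges a.s. By Lemma \ref{lem:moments}(b),
\[
\sum_{t\le2T}Y_t\overline Y_t\le Km_{2T}\sum_{t\le2T}Y_t^2\lesssim T^{2/\bar\kappa}.
\]
Apply \eqref{eq:actornoise} to the coordinates of $D$. Uniformly over intervals $I\subset[T,2T]$, we get
\[
\sum_{t\in I}\zeta_t\lesssim T^{-\min\{\alpha'-1/\bar\kappa,\ \alpha'+\alpha_0-2/\bar\kappa,\ 2\alpha'-2/\bar\kappa\}}.
\]
The hypotheses give $2\alpha'\ge\alpha'+\alpha_0>\max\{1,2/\kappa\}=2/\bar\kappa$, so the minimum is positive. Summing over dyadic blocks proves the claim. Since $V$ is bounded, \eqref{eq:moreau} and \eqref{eq:ascent} yield
\begin{equation}\label{eq:sum}
\sum_{t<T}\beta_t\norm{\G(\theta_t)}^2\le9L^2\sum_{t<T}\beta_t\norm{D_t}^2\le O(1)+9\sum_{t<T}\beta_t\Lambda_t^2.
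\end{equation}

In part (ii), \eqref{eq:bias} and Theorem \ref{thm:critic}(iii) give $\Lambda_t^2\le2\varepsilon_{\rm app}^2+O(t^{-2\chi+\varepsilon})$. Dividing \eqref{eq:sum} by $\tau_T'$, which is of order $T^{1-\alpha'}$, proves that part.

In part (iii), $\Lambda_t=0$, so both series on the left of \eqref{eq:sum} converge. Kronecker's lemma gives $\sum_{t<T}\norm{\G(\theta_t)}^2=o(T^{\alpha'})$.

Suppose that $\norm{D_T}\ge2\varepsilon>0$ for infinitely many $T$. By \eqref{eq:osc} and \eqref{eq:window}, $D_t$ moves by $O(\delta)+o(1)$ on an actor window of mass $\delta$. For a small fixed $\delta$, infinitely many disjoint windows would then each contribute at least $\delta\varepsilon^2$ to $\sum_t\beta_t\norm{D_t}^2$, a contradiction. Thus $D_t\to0$ and $\G(\theta_t)\to0$. By compactness of $\Theta$ and continuity of $\G$, the distance from $\theta_t$ to the stationary set tends to zero.

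Finally, \eqref{eq:ascent} shows that $V(\theta_t)-\sum_{j<t}\zeta_j$ is nondecreasing. It is bounded, so $V(\theta_t)$ converges. Since $0\le V(\theta_t)-J(\theta_t)\le K\norm{D_t}$, so does $J(\theta_t)$.
\end{proof}

\section{Previously Existing Results}

We state here the standard results cited in the proofs.

\subsection{Martingale Estimates}

\begin{theorem}[Freedman \cite{freedman}]\label{thm:freedman}
Let $X_1,\dots,X_N$ be martingale differences with $|X_j|\le U$, whose conditional variances sum to at most $v$ a.s. Then, for $x>0$,
\[
\Pr\Bigl(\Bigl|\sum_jX_j\Bigr|\ge x\Bigr)\le2\exp\Bigl(-\frac{x^2}{2(v+Ux)}\Bigr).
\]
\end{theorem}

\begin{theorem}[L\'evy; see \cite{durrett}]\label{thm:levy}
Let $\{\mathcal H_j\}$ be a filtration and let $\mathcal E_j\in\mathcal H_{j+1}$. If $\sum_j\Pr(\mathcal E_j\mid\mathcal H_j)=\infty$ a.s., then infinitely many $\mathcal E_j$ occur a.s.
\end{theorem}

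\subsection{Projected ODEs}

\begin{theorem}[\cite{brezis}]\label{thm:ode}
Let $\Theta$ be compact and convex, and let $h$ be Lipschitz. From each point of $\Theta$, the inclusion \eqref{eq:ode} has a unique absolutely continuous solution on $[0,\infty)$. These solutions form a continuous semiflow $\varphi$ on $\Theta$, and $\norm{\dot y}\le\max_\Theta\norm h$ almost everywhere.
\end{theorem}

\begin{theorem}[{\cite[Theorem 5.7]{benaim}}]\label{thm:limit}
Let $\varphi$ be a continuous semiflow on a compact set $\Theta$, and let $X:[0,\infty)\to\Theta$ be continuous. Suppose that, for every $H>0$,
\[
\sup_{0\le s\le H}\norm{X(\tau+s)-\varphi_s(X(\tau))}\to0\quad\text{as }\tau\to\infty.
\]
Then the limit set of $X$ is invariant and internally chain transitive for $\varphi$.
\end{theorem}

\begin{algorithm}[h]
\caption{Pipelined Multi-agent Emphatic Actor-critic (agent $i$)}\label{alg}
\begin{algorithmic}
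\State Choose $\theta^i_0\in\Theta^i$ and $\omega^i_0\in\R^k$, and set all traces to zero.
\For{clock time $t=0,1,2,\dots$}
\State Draw $a^i_t\sim\mu^i(\cdot|s_t)$, and store $s_t$, $r^i_{t+1}$ and $s_{t+1}$.
\State With the current actor parameter, compute the local ratio and store $\psi^i_t$.
\State Open record $t$, containing the local log-ratio and $r^i_{t+1}$.
\If{$j+L_j=t$ for some $j$}
\State Close record $j$, and compute $\hat\rho^i_j$, $\hat r^i_{j+1}$ and the traces $\hat F^i_j,\hat e^i_j,\hat z^i_j$.
\State For update number $j$, form the bracket in \eqref{eq:critic} and perform \eqref{eq:actor}.
\EndIf
\State Exchange one message with the neighbors: the open records and the bracket, if any.
\State Average the records with Metropolis weights, and any brackets as in \eqref{eq:critic}.
\EndFor
\end{algorithmic}
\end{algorithm}

\end{document}
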